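# A Short Proof of the Convergence Rates of a Wavelet Estimator for Partial Derivatives of a Variance Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kou and Zhang bounded the uniform deviation, the uniform error and the variance of a linear wavelet estimator for partial derivatives of a multivariate variance function. We give a short, self-contained proof of all three bounds in their setting: independent bounded responses, a known mean function, a known design density bounded above and below, and a smooth compactly supported scaling function. The uniform deviation is controlled by one expectation, with no covering, no concentration theorem and no count of coefficients. The argument applies at every resolution level and gives their rate when $2^{j_*d}\lesssim n/\ln n$, as their proof also requires. The uniform error bound needs, in addition, conditionally standardized noise, boundary and Hölder conditions, and a wavelet of sufficient order.

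**Keywords:** wavelet estimator; variance function; partial derivative; almost sure uniform convergence

**MSC:** 62G07; 62G20; 42C40

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed observations from the heteroscedastic model

$$Y_i=g(X_i)+f(X_i)U_i, \tag{1}$$

where $X_i\in[a,b]^d$ and the noise $U_i$ has mean $0$ and variance $1$. The target is the derivative $\partial^m r$ of the variance function $r=f^2$. Here $m\in\mathbb N^d$ is a multi-index of order $|m|=m_1+\dots+m_d$.

Variance functions have been estimated from residuals by Fan and Yao [1] and from differences by Brown and Levine [2]. Kou and Zhang [3] introduced a wavelet estimator of $\partial^m r$, and their Theorem 1 gives three error bounds for it. Their proof is in the style of Masry [4]. It writes the estimator in kernel form, uses decay and Lipschitz estimates for the kernel, and covers the cube by a fine grid. It then bounds two discretization errors and applies Bernstein's inequality at the grid points. The bias bound is quoted from other work.

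The closest earlier alternative is found in the work of Giné and Nickl [5] on density estimation. Their main argument uses Vapnik–Chervonenkis classes and Talagrand's inequality. After their Proposition 1, however, they observe that a compactly supported density has only $O(2^j)$ relevant coefficients at level $j$, so that Bernstein's inequality and Pisier's convexity argument suffice for the expectation bound. The simplest known route to the present theorem that we are aware of follows this observation: reduce to the coefficients, count them, apply Bernstein's inequality with a sufficiently large threshold, and sum the tails.

We keep the reduction to coefficients and replace the remaining steps by one estimate for the centered sums $S_k$, at an explicit value of $t$:

$$\mathbb E\sum_k\big(\cosh(tS_k)-1\big)\le n^2 .$$

This follows in a few lines from $e^u\le1+u+u^2$ for $|u|\le1$, and the number of indices $k$ plays no role. The variance bound comes from the same coefficient identity. The bias is handled at a single level by Taylor's formula, so mother wavelets and wavelet series are not needed. No result from the references is used in the proof.

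The devices themselves are known. The inequality for $e^u$ is a usual first step towards Bernstein-type bounds, and $\cosh$ is used for concentration by Pinelis [6]. Subtracting the leading terms of the exponential to remove a dimension factor is an idea of Hsu, Kakade and Zhang [7], refined by Minsker [8]. Our Lemma 1 is an elementary almost sure counterpart of the diagonal case of their matrix inequalities; compare [7, Theorem 4 and Example 1]. Lemma 2 is classical [9,10], and our proof of it rescales at dyadic points as in [10] and [11, Section 5.5]. The Taylor argument for the bias is standard [12, Chapter 8]. What we contribute is the resulting short and complete proof of the theorem of [3].

Section 2 gives the assumptions and the estimator. Section 3 proves two lemmas, and Section 4 deduces the theorem.

## 2. Wavelet Estimator

The assumptions of [3] are as follows.

**A1:** For every multi-index $\theta\le m$, the derivative $\partial^\theta r$ is continuous on $[a,b]^d$ and vanishes on its boundary.

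**A2:** The mean function $g$ is known and bounded.

**A3:** The density $h$ of $X_1$ satisfies $0<c_2\le h\le c_3$ on $[a,b]^d$.

**A4:** The responses $Y_i$ take values in a fixed bounded interval.

We write $A\lesssim B$ if $A\le cB$ with $c$ independent of $n$, the level, $k$ and $x$. We write $A\asymp B$ if also $B\lesssim A$.

As in [3], $\Phi$ is a real, compactly supported, orthonormal scaling function of class $C^\lambda$, where $\lambda\ge|m|$ is an integer. Thus the functions $\Phi_{j,k}(x)=2^{jd/2}\Phi(2^jx-k)$, $k\in\mathbb Z^d$, form an orthonormal basis of a subspace $V_j\subset L^2(\mathbb R^d)$, and $V_j\subset V_{j+1}$ for all $j\in\mathbb Z$.

For a deterministic integer level $j_*=j_*(n)\ge0$, the estimator is

$$\widehat{\partial^m r}(x)=\sum_k\widehat\alpha_{j_*,k}\,\Phi_{j_*,k}(x), \tag{2}$$

$$\widehat\alpha_{j_*,k}=\frac{(-1)^{|m|}}n\sum_{i=1}^n\frac{Y_i^2}{h(X_i)}(\partial^m\Phi_{j_*,k})(X_i)-(-1)^{|m|}\int_{[a,b]^d}g^2\,\partial^m\Phi_{j_*,k}. \tag{3}$$

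The last integral is always assumed finite, as it is under A2. A coefficient vanishes unless the support of $\Phi_{j_*,k}$ meets the cube, so all sums over $k$ may be taken over $\mathbb Z^d$.

For a bounded, compactly supported function $\varphi$, only boundedly many integer translates are nonzero at any point. Hence

$$M(\varphi):=\sup_x\sum_k|\varphi(x-k)|<\infty. \tag{4}$$

The orthogonal projection onto $V_j$ extends to locally integrable functions $F$ by

$$P_jF(x)=\sum_k\Phi_{j,k}(x)\int F\,\Phi_{j,k}=\sum_k\Phi(2^jx-k)\int F\big(2^{-j}(y+k)\big)\Phi(y)\,dy .$$

Only pairs $(k,y)$ with both $2^jx-k$ and $y$ in $\operatorname{supp}\Phi$ contribute. If $D$ is the diameter of this support, then

$$|P_jF(x)|\le M(\Phi)\,\|\Phi\|_1\sup_{\|z-x\|\le D2^{-j}}|F(z)|. \tag{5}$$

For $s>0$, put $q=\lceil s\rceil-1$. A function in the Hölder space $H^s(\mathbb R^d)$ is of class $C^q$, and its derivatives of order $q$ are uniformly Hölder continuous with exponent $s-q$.

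The bias argument of [3] relies on three conventions, which we make explicit. They are used only in part (ii) of the theorem. Remark 3 shows that this part is false if any one of them is dropped.

**C1:** The absence of correlation between noise and design means that $\mathbb E[U_1\mid X_1]=0$ and $\mathbb E[U_1^2\mid X_1]=1$. This is how it is used in [3, Lemma 1], and it holds if $U_1$ is independent of $X_1$.

**C2:** When $\partial^m r$ is regarded as a function on $\mathbb R^d$, it is extended by zero.

**C3:** The wavelet has sufficient order: the $P_j$ fix all polynomials of degree less than $s$. By Lemma 2 below, this is automatic if $s\le\lambda+1$.

## 3. Two Lemmas

The first lemma controls the random error.

**Lemma 1.** *For each $n\ge2$, let $(\xi_{i,k})_{k\in\mathbb Z^d}$, $i=1,\dots,n$, be independent and identically distributed random sequences. They may depend on $n$, and all are defined on one probability space. Suppose that*

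$$\sum_k\xi_{1,k}^2\le1\quad\text{a.s.},\qquad \sup_k\mathbb E\,\xi_{1,k}^2\le v_n,$$

*where $v_n>0$. Put $S_{n,k}=\sum_{i=1}^n(\xi_{i,k}-\mathbb E\xi_{i,k})$. Then almost surely, for all large $n$,*

$$\sup_k|S_{n,k}|\le4\max\big\{\sqrt{nv_n\ln n},\ \ln n\big\}.$$

**Proof.** Set $t=\min\{1,\sqrt{\ln n/(nv_n)}\}$ and $w_k=nt^2\,\mathbb E\xi_{1,k}^2$. Then $w_k\le\ln n$ and $\sum_kw_k\le n$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E\,e^{\pm t\xi_{1,k}}\le1\pm t\,\mathbb E\xi_{1,k}+w_k/n\le\exp\big(\pm t\,\mathbb E\xi_{1,k}+w_k/n\big).$$

By independence, $\mathbb E\,e^{\pm tS_{n,k}}\le e^{w_k}$. Therefore the nonnegative variable $W_n=\sum_k(\cosh(tS_{n,k})-1)$ satisfies

$$\mathbb E\,W_n\le\sum_k(e^{w_k}-1)\le\sum_kw_ke^{w_k}\le n^2 .$$

The series $\sum_nn^{-4}W_n$ thus has finite expectation, so $W_n=o(n^4)$ almost surely. For all large $n$ we obtain $\exp(t\sup_k|S_{n,k}|)\le2+2W_n\le n^4$. Taking logarithms proves the claim. □

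The second lemma shows that a smooth scaling function has the order required in C3. It is not needed for the theorem if C3 is already known for the chosen wavelet.

**Lemma 2.** *For $j\ge0$, the operator $P_j$ fixes every polynomial of degree at most $\lambda$.*

**Proof.** As $y$ ranges over the points with dyadic rational coordinates, the vectors $(\partial^\beta\Phi(y))_{|\beta|\le\lambda}$ span their whole coordinate space. Otherwise, by continuity, $\sum_\beta c_\beta\partial^\beta\Phi\equiv0$ for some $c\neq0$. The Fourier transform of $\Phi$ times a nonzero polynomial would then vanish, forcing $\Phi=0$.

Given $|\alpha|\le\lambda$, some finite linear combination $G$ of dyadic translates $\Phi(y+\cdot)$ therefore has $x^\alpha$ as its Taylor polynomial of order $\lambda$ at $0$. Consequently,

$$G_l(x):=2^{l|\alpha|}G(2^{-l}x)\longrightarrow x^\alpha\quad\text{locally uniformly as }l\to\infty .$$

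For large $l$, each $2^ly$ involved lies in $\mathbb Z^d$. Then $\Phi(y+2^{-l}\cdot)$ is an integer translate of $\Phi(2^{-l}\cdot)\in V_0$, and so $G_l\in V_0\subset V_j$. Thus $P_jG_l=G_l$, at every point because both sides are continuous. By (5) we may let $l\to\infty$. □

## 4. Main Theorem

**Theorem 1.** *Consider model (1) and the estimator (2), with $\Phi$ as in Section 2 and any deterministic levels $j_*=j_*(n)\ge0$. Put*

$$\delta_n=\Big(\frac{\ln n}n\Big)^{1/2}2^{j_*(\frac d2+|m|)}+\frac{\ln n}n\,2^{j_*(d+|m|)} .$$

*(i) Under A3 and A4,*

$$\sup_{x\in[a,b]^d}\big|\widehat{\partial^m r}(x)-\mathbb E\,\widehat{\partial^m r}(x)\big|=O_{a.s.}(\delta_n).$$

*(ii) Under A1–A4 and conventions C1–C3, if $\partial^m r\in H^s(\mathbb R^d)$ with $s>0$, then*

$$\sup_{x\in[a,b]^d}\big|\widehat{\partial^m r}(x)-\partial^m r(x)\big|=O_{a.s.}\big(\delta_n+2^{-j_*s}\big).$$

*(iii) Under A3 and A4, uniformly in $x$,*

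$$\operatorname{Var}\big[\widehat{\partial^m r}(x)\big]\lesssim\frac{2^{j_*(d+2|m|)}}n .$$

**Remark 1.** If $2^{j_*d}\lesssim n/\ln n$, the first term of $\delta_n$ dominates, and (i)–(iii) are exactly the bounds of [3, Theorem 1]. This condition is not repeated in the statement there, but it is a hypothesis of [3, Lemma 2] and is invoked in the proof of that theorem. Remark 3(a) shows that the second term of $\delta_n$ cannot be omitted for unrestricted levels.

**Remark 2.** With $2^{j_*}\asymp(n/\ln n)^{1/(d+2|m|+2s)}$, the rate in (ii) is $(\ln n/n)^{s/(d+2|m|+2s)}$.

**Proof.** Write $j=j_*$. By A3, A4 and (4), there is a constant $C>0$, independent of $n$, such that the variables

$$\xi_{i,k}=\frac{(-1)^{|m|}}{C}\,\frac{Y_i^2}{h(X_i)}\,(\partial^m\Phi)(2^jX_i-k)$$

satisfy $\sum_k|\xi_{i,k}|\le1$, and hence $\sum_k\xi_{i,k}^2\le1$. The same assumptions give

$$\mathbb E\,\xi_{1,k}^2\lesssim\int\big|(\partial^m\Phi)(2^jx-k)\big|^2dx\lesssim2^{-jd}.$$

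So Lemma 1 applies with $v_n\asymp2^{-jd}$. Centering removes the integral in (3), which leaves

$$\widehat{\partial^m r}(x)-\mathbb E\,\widehat{\partial^m r}(x)=\frac{C\,2^{j(d+|m|)}}n\sum_kS_{n,k}\,\Phi(2^jx-k). \tag{6}$$

*Proof of (i).* For every $x$, the sum in (6) is at most $M(\Phi)\sup_k|S_{n,k}|$ in absolute value. By Lemma 1, almost surely for all large $n$, the right side of (6) is therefore bounded uniformly in $x$ by a constant times

$$\frac{2^{j(d+|m|)}}n\Big(\sqrt{n2^{-jd}\ln n}+\ln n\Big)=\delta_n .$$

*Proof of (ii).* Let $F$ be $\partial^m r$ extended by zero. By C1, $\mathbb E[Y_1^2\mid X_1]=g^2(X_1)+r(X_1)$. Hence

$$\mathbb E\,\widehat\alpha_{j,k}=(-1)^{|m|}\int_{[a,b]^d}r\,\partial^m\Phi_{j,k}=\int F\,\Phi_{j,k},$$

where A1 removes the boundary terms in the integrations by parts. That is, $\mathbb E\,\widehat{\partial^m r}=P_jF$.

Fix $x$, and let $T$ be the Taylor polynomial of $F$ at $x$ of order $\lceil s\rceil-1$. The Hölder condition gives $|F(z)-T(z)|\lesssim\|z-x\|^s$, and C3 gives $P_jT(x)=T(x)=F(x)$. By (5),

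$$|P_jF(x)-F(x)|=|P_j(F-T)(x)|\lesssim2^{-js}$$

uniformly in $x$. Adding the bound in (i) proves (ii).

*Proof of (iii).* We have $\mathbb E S_{n,k}^2\le n\,\mathbb E\xi_{1,k}^2\lesssim n2^{-jd}$. The triangle inequality in $L^2(\mathbb P)$, applied to (6), gives

$$\operatorname{Var}\big[\widehat{\partial^m r}(x)\big]\lesssim\frac{2^{2j(d+|m|)}}{n^2}\,M(\Phi)^2\,n2^{-jd}\lesssim\frac{2^{j(d+2|m|)}}n.\qquad\square$$

The next remark is not part of the proof. It shows that the conditions we have made explicit cannot be removed from the statement in [3].

**Remark 3.** Take $d=1$, $m=0$, $\Phi\in C^1$ and $X_i$ uniform on $[0,1]$. Let $\varepsilon_i$ be independent symmetric signs, independent of the design. Unless stated otherwise, $g=0$ and $U_i=\varepsilon_i$. Write $j=j_*$.

(a) *The level.* Let $g=1$, $f=0$ and $2^j\asymp n^3$. The estimator has mean zero. The probability that one of $X_2,\dots,X_n$ lies within $D2^{-j}$ of $X_1$ is $O(n^{-2})$. Hence almost surely, for large $n$,

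$$\widehat r(X_1)=\frac{2^j}n\sum_k\Phi(2^jX_1-k)^2+O(1)\gtrsim n^2 .$$

Here we used that the continuous periodic function $\sum_k\Phi(\cdot-k)^2$ has no zero, because $P_01=1$. The first term of $\delta_n$ is only of order $n\sqrt{\ln n}$.

(b) *Convention C1.* The noise $U_i=\sqrt{2X_i}\,\varepsilon_i$ has mean $0$, variance $1$ and zero covariance with $X_i$. Let $r\ge0$ be a nonzero smooth function supported in $(0,1)$. The same data follow model (1) with noise $\varepsilon_i$ and variance function $2xr(x)$. At the level of Remark 2, the estimator therefore converges to $2xr(x)$ rather than to $r(x)$.

(c) *Convention C2.* The function $r(x)=x(1-x)$ satisfies A1 and has an extension in $H^2(\mathbb R)$, although its zero extension is not in that space. Put $x_+=\max\{x,0\}$ and $e=x_+-P_0x_+$. Then $e\ne0$, since $P_0x_+$ is $C^1$. Also, $e$ is orthogonal to each $\Phi_{0,k}$, and it has compact support by Lemma 2 and (5). Thus $\int e\,x_+=\int e^2>0$, so $e(x_0)\neq0$ for some $x_0>0$. The bias at $2^{-j}x_0$ is $-2^{-j}e(x_0)+O(4^{-j})$. In view of (i), the bound in (ii) fails for $s=2$ and $2^j\asymp n^{1/5}$.

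(d) *Convention C3.* Suppose that $e=P_0x^p-x^p$ is nonzero at $x_0$ for some integer $0\le p<s$. Choose a smooth $r\ge0$, supported in $(0,1)$, that equals $1+(x-\frac12)^p$ near $\frac12$. For large $j$, the bias at $\frac12+2^{-j}x_0$ is $2^{-jp}e(x_0)$. In view of (i), the bound in (ii) fails for $2^j\asymp n^{1/(2s+1)}$.

## 5. Conclusions

The deviation and variance bounds of Kou and Zhang both follow from identity (6). The first uses the single expectation computed in Lemma 1, and the second uses the triangle inequality. Under the additional conditions of part (ii), integration by parts and Taylor's formula give the uniform error bound.

Since the coefficients are never counted, the deviation argument does not depend on the domain being compact. For a sample from any bounded density on $\mathbb R^d$, Lemma 1 applies to $\xi_{i,k}=\Phi(2^jX_i-k)/M(\Phi)$. It shows that the linear wavelet density estimator deviates from its mean by $O_{a.s.}(\sqrt{2^{jd}\ln n/n})$, uniformly on $\mathbb R^d$, whenever $2^{jd}\lesssim n/\ln n$. For $d=1$ and $2^j\asymp n^\gamma$ with $0<\gamma<1$, this is the order obtained in [5] by empirical process methods. We do not recover the exact constants of [5] or its sharper logarithmic factor for slowly growing levels.
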